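# Is Exhaustive Search Enough? The Sample Size Needed to Certify a Given Algorithm as Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying that a black-box algorithm is $(\epsilon,\delta)$-stable at training size $n$ is known to take of order $n/\delta$ data points, unless the analyst can afford to search the data space exhaustively. We ask how much data is needed when the search is affordable, and answer this for each algorithm and each distribution on a space of $K$ points. Let $\rho$ be the smallest amount of contamination of the distribution that makes the algorithm unstable. Every valid test needs of order $1/\rho$ data points, even if it can read the algorithm's code. We construct a single assumption-free black-box test that succeeds with $O((n+1/\rho)\log K\log(2/\delta))$ data points whenever the instability probability is at most $\delta/2$. Thus, once the sample is somewhat larger than one training set, sensitivity to contamination is the only statistical obstacle to certifying stability. The term $n$ cannot be dropped, and the logarithmic factors are optimal up to iterated logarithms. The proof rests on new relative-error moment inequalities for positive U-statistics of arbitrary order.

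## 1 Introduction

A learning algorithm $\mathcal A$ takes a data set in $\mathcal X\times\mathcal Y$ and a random seed, and returns a fitted model $\hat f:\mathcal X\to\mathbb R$. It is $(\epsilon,\delta)$-stable if removing one of $n$ training points moves a prediction by more than $\epsilon$ with probability at most $\delta$. Conditions of this kind underlie generalization bounds (Bousquet and Elisseeff, 2002) and coverage guarantees for the jackknife (Barber et al., 2021), so we would like to check them from data.

Kim and Barber (2021) showed that this is expensive. Their sample-splitting Binomial test needs of order $n/\delta$ observations, and on uncountable spaces no black-box test does substantially better. Luo and Barber (2024a) extended the bound to finite spaces under a computational budget. Both proofs make two changes at once. They add a rare value to the distribution, and they alter the algorithm so that it misbehaves on that value. An analyst who can search the whole space will detect the second change. Luo and Barber conclude that exhaustive search is essentially the only way around the bound.

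This leaves open whether exhaustive search works. Searching reveals the algorithm, but stability also depends on the distribution, which remains unknown. The search clearly suffices for an algorithm that is stable on every data set. Most algorithms are unstable on some data sets, however, and the analyst must show that these have probability below $\delta$ while holding far fewer than $1/\delta$ independent training sets. We therefore ask: *with unlimited computation, which algorithms can be certified from limited data, and how much data does each one need?*

### 1.1 Overview of contributions

The answer is governed by one number: the least weight $\rho$ with which another distribution can be mixed into the data distribution to make $\mathcal A$ unstable. The existing lower-bound argument, with the algorithm left unchanged, shows that of order $1/\rho$ observations are necessary.

Our main result is the converse. Up to logarithmic factors, $n+1/\rho$ observations suffice, for every algorithm and distribution, using a test that is told nothing about either. This quantity ranges from order $n$ to order $n/\delta$. Exhaustive search is therefore worthless for some algorithms, while for others it improves the dependence on $1/\delta$ from linear to logarithmic. We also give a formula for $n+1/\rho$ up to universal constants, and examples showing that the upper bound is nearly sharp.

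**Organization.** Section 2 sets up the problem and defines the test. Section 3 states the results, and Section 4 discusses extensions. The main theorem is proved in Section 5, with the remaining proofs in the Appendix.

## 2 Background and problem setup

Throughout, $\mathcal Z=\mathcal X\times\mathcal Y$ has $K$ elements, with $2\le K<\infty$. We fix $n\ge1$, $\epsilon\ge0$, $\delta\in(0,1)$ and $\alpha\in(0,1/4]$, and write $m=n+1$. Logarithms are natural.

### 2.1 Algorithmic stability and valid tests

For a distribution $Q$ on $\mathcal Z$, let
$$\delta^*(Q)=\mathbb P_Q\{|\hat f_n(X_{n+1})-\hat f_{n-1}(X_{n+1})|>\epsilon\}.$$
Here the points $Z_i=(X_i,Y_i)$ are i.i.d. from $Q$, and $\hat f_n,\hat f_{n-1}$ are fitted by $\mathcal A$ to the first $n$ and the first $n-1$ points with a common uniform seed. The algorithm is *stable under $Q$* if $\delta^*(Q)\le\delta$.

A *trial* on $m$ given points shuffles them, draws a seed, fits these two models, and compares them at the feature of the last point. The trial *fails* if the predictions differ by more than $\epsilon$. Let $h(z_1,\dots,z_m)$ be the probability of failure. Then $h$ is symmetric, takes values in $[0,1]$, and satisfies $\delta^*(Q)=\mathbb E_Q\,h(Z_1,\dots,Z_m)$.

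The analyst observes $N$ i.i.d. labeled points. A possibly randomized test $\widehat T\in\{0,1\}$ is *valid for $\mathcal A$* if
$$\mathbb P_Q\{\widehat T=1\}\le\alpha\quad\text{for every $Q$ with }\delta^*(Q)>\delta .$$
Following Luo and Barber (2024a), a *black-box test* accesses $\mathcal A$ only by running it, on training sets whose sizes total at most a budget $B_{\rm train}$. It has *assumption-free validity* if it is valid for every algorithm. We compare such tests with a much more generous benchmark.

**Definition 1.** The *certification sample size* $N^*(\mathcal A,P)$ is the least $N$ for which some test valid for $\mathcal A$ has $\mathbb P_P\{\widehat T=1\}\ge1-\alpha$.

The test in this definition has no budget. It may be designed for the particular pair $(\mathcal A,P)$, and it need not be valid for any other algorithm.

### 2.2 The contamination radius

We use the contamination model of Huber (1964).

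**Definition 2.** The *contamination radius* of $\mathcal A$ at $P$ is
$$\rho=\inf\{c\in[0,1]:\ \delta^*((1-c)P+cR)>\delta\text{ for some distribution }R\},$$
with $\rho=\infty$ if the set is empty. We write $N_0=\max\{2m,1/\rho\}$.

Contamination at level $c$ raises $\delta^*$ by at most $mc$, so $\rho\ge(\delta-\delta^*(P))/m$. In particular, $2m\le N_0\le2m/\delta$ whenever $\delta^*(P)\le\delta/2$.

### 2.3 A test based on planted points

The test plants a few arbitrary points in random subsamples of the data, and finds the planted points that cause the most failures. It then adds up these worst-case failure rates, with a discount for each planted point.

Fix a margin $\gamma\in(0,1]$ and set
$$\nu=\frac{\gamma}{12},\qquad L=\log\frac{2}{\nu\delta},\qquad p=\frac1\nu\log\frac{2K}{\alpha},\qquad b=\frac{\nu N}{48pLm}.$$
If $b<e^2$, the test returns $0$. Otherwise, set
$$\eta=\frac{\nu}{mb\log b},\qquad d=\min\Big\{m,\Big\lceil\frac{L}{\log b}\Big\rceil\Big\},\qquad S=\Big\lceil\frac{3}{\nu^3\delta}\log\frac{8K^d}{\alpha}\Big\rceil .$$

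1. For each $0\le i\le d$ and each $z\in\mathcal Z^i$, run $S$ trials with independent randomness. Each trial uses the $i$ points of $z$ and a fresh subsample of $m-i$ data points, drawn without replacement. Let $\widetilde U(z)$ be $\nu\delta$ plus the fraction of these trials that fail.
2. Compute
$$\widetilde G=\sum_{i=0}^d\binom mi\eta^i\max_{z\in\mathcal Z^i}\widetilde U(z).$$
3. Return $\widehat T_{\rm plant}=1$ if $\widetilde G\le(1-4\nu)\delta$, and $0$ otherwise.

This is a black-box test with $B_{\rm train}\le4nSK^d$. It evaluates each fitted model at only one point. Since $d\le\lceil L/2\rceil$, the number of fits is bounded independently of $n$.

## 3 Main results on certifying stability with unlimited computation

We start with the lower bound. It is the change-of-measure step of Kim and Barber (2021) and Luo and Barber (2024a), applied without modifying the algorithm.

**Proposition 1.** *If $0<\rho\le1/2$, then $N^*(\mathcal A,P)\ge\log(1/\alpha)/(2\rho)$.*

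Our main theorem says that this simple argument is nearly tight for every algorithm with $1/\rho\gtrsim n$.

**Theorem 1.** *For every $N$, the test $\widehat T_{\rm plant}$ has assumption-free validity at level $\alpha$. There is a universal constant $C$ such that, for every $\mathcal A$ and $P$ with $\delta^*(P)\le(1-\gamma)\delta$, its power is at least $1-\alpha$ whenever*
$$N\ \ge\ \frac{C}{\gamma^2}\cdot\log\frac K\alpha\cdot\frac{\log(2/(\gamma\delta))}{\log(N_0/m)}\cdot N_0. \tag{1}$$

To interpret the result, take $\gamma=1/2$.

- **Robust algorithms.** Suppose stability survives contamination at level $1/(2m)$, which is about half an outlier per training set. Then $O(n\log(K/\alpha)\log(2/\delta))$ observations suffice. Sample splitting needs of order $n\log(1/\alpha)/\delta$.
- **Fragile algorithms.** Suppose $1/\rho\ge2m\delta^{-a}$ for some $a\in(0,1]$. Then, for a universal $C'$,
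$$\frac{\log(1/\alpha)}{2\rho}\ \le\ N^*(\mathcal A,P)\ \le\ \frac{C'}{a}\cdot\frac{\log(K/\alpha)}{\rho}.$$
For fixed $a$, the two sides agree up to a constant if $K$ is at most polynomial in $1/\alpha$.
- **The value of opening the box.** In all cases $N_0\le4\max\{N^*,n\}$. Above sample size $n$, then, reading the code and tailoring the test to $P$ can save only logarithmic factors in data.

The space enters (1) only through $\log K$, which is proportional to the number of bits in one data point.

**A formula for the radius.** Define
$$F_i=\max_{z\in\mathcal Z^i}\mathbb E_P\,h(z,Z_1,\dots,Z_{m-i}),\qquad 0\le i\le m.$$
This is the largest failure probability that $i$ planted points can produce, and $F_0=\delta^*(P)$.

**Proposition 2.** *Suppose $\delta^*(P)\le\delta/2$, and let $W=\max_{1\le i\le m}\frac1i(F_i/\delta)^{1/i}$. Then*
$$m\max\{2,W/(2e)\}\ \le\ N_0\ \le\ m\max\{2,3eW\}.$$

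**An example.** Fix $k\ge1$, $n\ge4k$ and $\epsilon\ge2/n$. Let $\mathcal X$ be a single point and $\mathcal Y=\{0,1,y_*\}$, where $y_*>n+n^2\epsilon$. Let $P$ give no mass to $y_*$, and let $\mathcal A$ predict the mean response after discarding the $k-1$ largest responses. Appendix B shows that, for small $\delta$,
$$N^*(\mathcal A,P)\asymp n\,\delta^{-1/k}\log(1/\alpha),$$
with constants depending only on $k$. For the ordinary mean ($k=1$), no amount of computation improves on the order of sample splitting, although the space has only three points. Discarding a single response reduces $n/\delta$ to $n/\sqrt\delta$.

**Can the bound be improved?** The bound (1) exceeds $1/\rho$ in two ways: through the logarithmic factors, and through the requirement $N\gtrsim n$. Both are needed in general.

**Theorem 2.** *The following hold with deterministic symmetric algorithms.*

*(i) Fix $\lambda\in(0,1/8]$ and positive integers $j,J$ such that $\Lambda=j\log J$ satisfies $3\le\Lambda\le e^{j/2}$. There is $\delta\in[\lambda^{3j},\lambda^{j/2}]$ such that, for all large $n$, some pair $(\mathcal A,P)$ with $K=2J+2$ has $\delta^*(P)=0$, $\lambda/4\le n\rho\le2\lambda$, and*
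$$N^*(\mathcal A,P)\ \ge\ \frac{\Lambda}{32\log^2\Lambda}\cdot\frac1\rho .$$

*(ii) Fix $\delta\in(0,1)$. For all large $n$, some pair $(\mathcal A,P)$ with $K\le4n^6$ has $\delta^*(P)\le\delta/2$ and $\rho\ge1/4$, but $N^*(\mathcal A,P)>n/2$.*

In part (i), the right side of (1) is of order $\Lambda/\rho$ for fixed $\alpha$ and $\gamma$. So the whole product of logarithms in (1) is attained up to the factor $\log^2\Lambda$, at every scale $n\rho\lesssim1$.

**Comparison with existing work.** The statistical bounds of Luo and Barber (2024a, Theorem 1) become vacuous once $B_{\rm train}\ge\max\{|\mathcal X|,|\mathcal Y|\}$, and the test in that paper makes no use of finiteness. In our terms, their proof replaces $\mathcal A$ by an indistinguishable algorithm whose radius is of order $\delta/n$. Theorem 1 shows that, with enough computation, the radius of $\mathcal A$ itself is what matters.

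Proposition 1 is a two-point bound. Such bounds are classically attainable for linear functionals on convex models (Donoho and Liu, 1991). Here $\delta^*$ is a polynomial of degree up to $n+1$, and the null set need not be convex.

Our test is built from U-statistics of order up to $m$. Hoeffding and Bernstein bounds for these have effective sample size $N/m$ (Hoeffding, 1963; Ai et al., 2026), so they resolve a probability $\delta$ only when $N\gtrsim m/\delta$. See Minsker and Yao (2026) for growing-order bounds based on the Hoeffding decomposition. Three other lines of work are close to our analysis.

- Controlling a polynomial through maximal conditional expectations, such as the $F_i$, is the idea of Kim and Vu (2000). Their constants grow at least exponentially with the degree.
- Hypercontractivity for global functions (Keevash et al., 2024; Keller et al., 2023) bounds positive moments when restrictions to few coordinates have limited effect. For validity we need negative moments, with no assumption on the function.
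- Blanc et al. (2022) and Blanc and Valiant (2024) show that subsampling makes data-dependent corruption no stronger than corruption of the distribution. The latter treat general corruptions, with additive error $\varepsilon$ at $N=O(n^4\log^2K/\varepsilon^4)$. Our power analysis is a comparison of this type for a few planted points, with relative error and with $N$ linear in $n$ up to logarithms.

## 4 Discussion

Exhaustive search helps to the extent that the algorithm's stability survives contamination. Robustness to a few outliers is therefore also what allows stability to be verified from limited data.

The proofs of Theorem 1 and Propositions 1 and 2 use only that a trial on $m$ points returns a value in $[0,1]$ whose mean is the quantity being tested. They apply equally to hypothesis stability with a bounded loss, to replace-one stability, and to the risk of an algorithm (Luo and Barber, 2024b), with the appropriate $m$. On finite spaces, this gives one common treatment of different stability notions, as asked for by Luo and Barber (2024a).

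Several questions remain. We have not optimized the budget, which is impractical for large $K$, or the dependence on $\gamma$. Our results do not determine $N^*$ when it is below $n$, and Theorem 2(ii) shows that $1/\rho$ is not the answer there. Finally, the test ignores unlabeled data. Proposition 1 still bounds the total number of labeled and unlabeled points, but a much larger unlabeled sample may reduce the number of labels needed.

## 5 Proof of Theorem 1

A U-statistic can badly underestimate a small mean. The main idea is that it can do so only when individual points have a large effect on it, and in that case planting those points makes up the loss. We first turn this into two moment inequalities, and then deduce validity from one and power from the other.

### 5.1 Moment inequalities for positive U-statistics

Let $g:\mathcal Z^m\to(0,\infty)$ be symmetric, with $\max g\le e^L\min g$ for some $L\ge1$. Let $Z_1,Z_2,\dots$ be i.i.d. from any distribution $P$. For $z\in\mathcal Z^i$ and $t\ge m$, define
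$$U_t(z)=\binom{t}{m-i}^{-1}\sum_{I\subseteq[t],\,|I|=m-i}g(z,Z_I),\qquad \mu(z)=\mathbb E\,U_t(z).$$
For $s\ge0$, define
$$\widehat G_t(s)=\sum_{i=0}^m\binom mi s^i\max_{z\in\mathcal Z^i}U_t(z),\qquad G(s)=\sum_{i=0}^m\binom mi s^i\max_{z\in\mathcal Z^i}\mu(z).$$
Note that $G(0)=\mathbb E\,g(Z_1,\dots,Z_m)$.

**Theorem 3.** *Let $p\ge2$ and $b\ge e^2$. Put $\tau=48bpLm/N$ and $\eta=48pL/(N\log b)$, and suppose $\tau\le1$. Then*
$$\mathbb E\big[\widehat G_N(\eta)^{-p}\big]\le\big(e^{-\tau}G(0)\big)^{-p}. \tag{2}$$
*If also $p\ge\log K$, then*
$$\mathbb E\big[\widehat G_N(\eta)^{p}\big]\le\big(e^{\tau}G(4\eta)\big)^{p}. \tag{3}$$

The proof starts from a very large sample and deletes points one at a time, using the reverse martingale property of U-statistics (Berk, 1966). As in the semigroup proof of hypercontractivity (Gross, 1975), a moving parameter absorbs the error of each step. Here that parameter is the planting rate $s$. The following lemma, proved in Appendix A, controls one deletion.

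**Lemma 1.** *Let $t\ge2m$, $b\ge e^2$ and $z\in\mathcal Z^i$, with $r=m-i\ge1$. Write $U=U_t(z)$ and $U^+=\max_{z'\in\mathcal Z}U_t(z,z')$. Let $U^{-k}$ be $U$ recomputed without $Z_k$, and let $D_k=U-U^{-k}$. For every realization of the data,*
$$\sum_{k=1}^tD_k=0,\qquad-\frac{2r}{t}U\le D_k\le\frac{2r}{t}U^+,\qquad\frac1t\sum_{k=1}^tD_k^2\le\frac{16rL}{t^2}\,U\Big(bU+\frac{U^+}{\log b}\Big).$$

For the proof of Theorem 3, put $\tau_t=\tau N/t$ and $\eta_t=\eta N/t$. For $t>N$ we have $t\ge48mp$ and
$$\Delta\tau:=\tau_{t-1}-\tau_t\ge\frac{48bpLm}{t^2},\qquad\Delta\eta:=\eta_{t-1}-\eta_t\ge\frac{48pL}{t^2\log b}. \tag{4}$$
We will also use the identity
$$\frac{d}{ds}\sum_{i=0}^m\binom mi s^ix_i=\sum_{i=0}^{m-1}\binom mi s^i(m-i)\,x_{i+1}. \tag{5}$$

**Proof of (2).** Fix $t>N$ and the values $Z_1,\dots,Z_t$. Write
$$s=\eta_{t-1},\qquad w_i=\binom mi s^i,\qquad H=\widehat G_t(s),\qquad H'=\widehat G_t'(s).$$
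For each $i$, choose $z^{(i)}\in\mathcal Z^i$ attaining $M_i=\max_{z\in\mathcal Z^i}U_t(z)$. Let $D^{(i)}_k$ be the differences of Lemma 1 for $z^{(i)}$, with $D_k^{(m)}=0$, and put $\bar D_k=\sum_iw_iD^{(i)}_k$. The tuples $z^{(i)}$ remain candidates after $Z_k$ is deleted. Hence the statistic recomputed without $Z_k$ satisfies
$$\widehat G^{-k}(s)\ge H-\bar D_k .$$

By Cauchy–Schwarz, $\bar D_k^2\le H\sum_iw_i(D_k^{(i)})^2/M_i$. Lemma 1, with $U^+\le M_{i+1}$, and identity (5) then give
$$\sum_k\bar D_k=0,\qquad\bar D_k\le\frac{2H'}{t},\qquad\frac1t\sum_k\bar D_k^2\le\frac{16L}{t^2}\,H\Big(mbH+\frac{H'}{\log b}\Big). \tag{6}$$

Next we show that no deletion causes a large relative drop. Under the probability weights $w_iM_i/H$, the index $i$ has mean $sH'/H$. By Jensen's inequality, and since $H\ge\min g$ and $mbs\le1$,
$$b^{\,sH'/H}\le\frac{\widehat G_t(bs)}{H}\le e^L(1+bs)^m\le e^{2L}.$$
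Thus $H'/H\le2L/(s\log b)=(t-1)/(24p)$, and (6) gives $\bar D_k/H\le1/(12p)$.

For all real $y\le1/(12p)$, Taylor's theorem gives $(1-y)^{-p}\le1+py+p^2y^2$. Indeed, $p(p+1)/2\le3p^2/4$ and $(1-\frac1{12p})^{p+2}\ge5/6$. Apply this with $y=\bar D_k/H$, and use (6) and (4):
$$\frac1t\sum_k\widehat G^{-k}(s)^{-p}\le H^{-p}\exp\Big(p\,\Delta\tau+p\,\Delta\eta\,\frac{H'}{3H}\Big). \tag{7}$$

The change in planting rate cancels the last term. The polynomial $\widehat G_t'$ has nonnegative coefficients and degree less than $m$, and $\eta_t=(1-1/t)s$. Therefore $\widehat G'_t(\eta_t)\ge(1-1/t)^mH'\ge H'/2$. By convexity,
$$\widehat G_t(\eta_t)\le H-\Delta\eta\,\widehat G_t'(\eta_t)\le H\exp\Big(-\Delta\eta\,\frac{H'}{2H}\Big).$$
So the right side of (7) is at most $e^{p\Delta\tau}\widehat G_t(\eta_t)^{-p}$.

Each $\widehat G^{-k}(s)$ has the law of $\widehat G_{t-1}(\eta_{t-1})$. Taking expectations and iterating gives, for every $T>N$,
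$$\mathbb E\,\widehat G_N(\eta)^{-p}\le e^{p\tau}\,\mathbb E\,\widehat G_T(\eta_T)^{-p}\le e^{p\tau}\,\mathbb E\,U_T(\varnothing)^{-p}.$$
By the law of large numbers for U-statistics, $U_T(\varnothing)\to G(0)$. Since $U_T(\varnothing)\ge\min g>0$, bounded convergence proves (2). $\square$

**Proof of (3).** Define
$$x_i(t)=\max_{z\in\mathcal Z^i}\|U_t(z)\|_p,\qquad\Phi_t(s)=\sum_{i=0}^m\binom mi s^ix_i(t).$$
Fix $t>N$ and $z\in\mathcal Z^i$ with $i<m$, and use the notation of Lemma 1. We have $0<U^{-k}\le(1+2m/t)U$ and $(1+2m/t)^p\le2$. Taylor's theorem therefore gives
$$(U^{-k})^p\le U^p-pU^{p-1}D_k+p^2U^{p-2}D_k^2.$$
Averaging over $k$ and taking expectations,
$$\mathbb E\,U_{t-1}(z)^p\le\mathbb E\,U^p+\frac{16p^2rL}{t^2}\Big(b\,\mathbb E\,U^p+\frac{\mathbb E[U^{p-1}U^+]}{\log b}\Big).$$

Since $U^+$ is a maximum of $K$ variables, $\|U^+\|_p\le K^{1/p}x_{i+1}(t)\le e\,x_{i+1}(t)$. By Hölder's inequality, $\mathbb E[U^{p-1}U^+]\le e\,x_i(t)^{p-1}x_{i+1}(t)$. Now use (4), the bound $16e<48$, and the inequality $x^p+px^{p-1}y\le(x+y)^p$ for $x,y\ge0$. This yields
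$$x_i(t-1)\le(1+\Delta\tau)\,x_i(t)+\Delta\eta\,(m-i)\,x_{i+1}(t).$$
The remaining coefficient $x_m(t)$ does not depend on $t$. By (5) and convexity, for all $s\ge0$,
$$\Phi_{t-1}(s)\le(1+\Delta\tau)\Phi_t(s)+\Delta\eta\,\Phi_t'(s)\le e^{\Delta\tau}\Phi_t(s+\Delta\eta).$$
Iterating gives $\Phi_N(s)\le e^\tau\Phi_T(s+\eta)$. The right side tends to $e^\tau G(s+\eta)$ as $T\to\infty$.

Finally, $\|\max_{z\in\mathcal Z^i}U_N(z)\|_p\le K^{i/p}x_i(N)\le e^ix_i(N)$. By Minkowski's inequality,
$$\|\widehat G_N(\eta)\|_p\le\Phi_N(e\eta)\le e^\tau G((e+1)\eta)\le e^\tau G(4\eta).\qquad\square$$

### 5.2 Validity: bounding the statistic from below

We may assume $b\ge e^2$, since otherwise the test returns $0$. Take $g=h+\nu\delta$ and the parameters of Section 2.3. The hypotheses of Theorem 3 hold with $\tau=\nu$, and the two definitions of $\eta$ agree. Also $e^{-\nu p}\le\alpha/2$. Write $\widehat G=\widehat G_N(\eta)$.

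We first account for the Monte Carlo error. Given the data, $\widetilde U(z)-\nu\delta$ is an average of $S$ independent variables in $[0,1]$ with mean $U_N(z)-\nu\delta$. Since $U_N(z)\ge\nu\delta$, Bernstein's inequality gives
$$\mathbb P\{|\widetilde U(z)-U_N(z)|>\nu U_N(z)\}\le2e^{-S\nu^3\delta/3}\le\frac{\alpha}{4K^d}.$$
The test uses at most $2K^d$ tuples $z$. If $d<m$, the terms of $\widehat G$ with $i>d$ total at most $2\sum_{i>d}b^{-i}\le b^{-d}\le\nu\delta$, because $m\eta\le1/b$. So with probability at least $1-\alpha/2$,
$$(1-\nu)\widehat G-\nu\delta\ \le\ \widetilde G\ \le\ (1+\nu)\widehat G. \tag{8}$$

Suppose $\delta^*(P)>\delta$, so that $G(0)>\delta$. By (2) and Markov's inequality, $\widehat G>e^{-2\nu}\delta$ with probability at least $1-\alpha/2$. On this event and (8),
$$\widetilde G>\big((1-\nu)e^{-2\nu}-\nu\big)\delta\ge(1-4\nu)\delta.$$
The test therefore returns $1$ with probability at most $\alpha$.

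### 5.3 Power: bounding the statistic from above

The next lemma, proved in Appendix B, connects planting to contamination.

**Lemma 2.** *If $\delta^*(P)<\delta$, then $\binom miF_i\le2\delta(eN_0)^i$ for $1\le i\le m$.*

Suppose $\delta^*(P)\le(1-\gamma)\delta=(1-12\nu)\delta$, and put $y=N_0/m\ge2$. For a large enough universal $C$, condition (1) gives $b\ge88y/\log y\ge88\sqrt y$. Hence $b\ge e^2$ and $b\log b\ge44y$, so $4e\eta N_0\le\nu/4$. Moreover, $(1+4\eta)^m\le e^{4/b}\le2$. By Lemma 2,
$$G(4\eta)=\sum_{i=0}^m\binom mi(4\eta)^i(F_i+\nu\delta)\le(1-12\nu)\delta+2\delta\sum_{i\ge1}(\nu/4)^i+2\nu\delta\le(1-9\nu)\delta.$$

By (3) and Markov's inequality, $\widehat G\le e^{2\nu}G(4\eta)$ with probability at least $1-\alpha/2$. On this event and (8),
$$\widetilde G\le(1+\nu)e^{2\nu}(1-9\nu)\delta\le e^{-6\nu}\delta\le(1-4\nu)\delta,$$
where the last step uses $\nu\le1/12$. The test returns $1$ with probability at least $1-\alpha$, which proves Theorem 1. $\square$

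## A Proof of Lemma 1

Let $a_k$ be the average of $g(z,Z_I)$ over the $r$-subsets $I\subseteq[t]$ that contain $k$. Then
$$\frac1t\sum_ka_k=U,\qquad U=\frac rta_k+\Big(1-\frac rt\Big)U^{-k},$$
and consequently
$$D_k=\frac{r}{t-r}(a_k-U)=\frac rt(a_k-U^{-k}).$$
The statistic $U_t(z,Z_k)$ averages over all $(r-1)$-subsets of $[t]$. Keeping only those that avoid $k$ gives
$$U^+\ge U_t(z,Z_k)\ge\frac{t-r+1}{t}\,a_k\ge\frac{a_k}{2}.$$
These relations prove the first two claims.

For the third, put $u_k=a_k/U$. The $u_k$ average to $1$ and are at most $2U^+/U$. Let $\pi$ be the distribution on $r$-subsets with $\pi(I)$ proportional to $g(z,Z_I)$. Then $\pi(I)\le e^L/\binom tr$ and $\pi\{I\ni k\}=ru_k/t$. By Jensen's inequality,
$$\frac rt\sum_ku_k\log u_k=\mathbb E_\pi\log\prod_{k\in I}u_k\le\log\Big(e^L\binom tr^{-1}\sum_{|I|=r}\prod_{k\in I}u_k\Big)\le L.$$
The last step is Maclaurin's inequality: the average product of $r$ out of $t$ nonnegative numbers is at most the $r$th power of their mean. With $\psi(u)=u\log u-u+1\ge0$, we conclude that $\frac1t\sum_k\psi(u_k)\le L/r$.

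For $0<u\le b$ we have $\psi(u)\ge(u-1)^2/(2b)$, since $\psi''(u)=1/u$. For $u>b\ge e^2$ we have $\psi(u)\ge\frac12u\log b$. In both cases,
$$(u-1)^2\le2\psi(u)\Big(b+\frac{u}{\log b}\Big).$$
Therefore
$$\frac1t\sum_kD_k^2=\frac{r^2U^2}{(t-r)^2}\cdot\frac1t\sum_k(u_k-1)^2\le\frac{4r^2U^2}{t^2}\cdot\frac{2L}{r}\Big(b+\frac{2U^+}{U\log b}\Big),$$
which implies the claim. $\square$

## B Proofs for the contamination radius

**Proof of Proposition 1.** Suppose $\mathcal A$ is unstable under $Q=(1-c)P+cR$, with $c<1$. Since $Q^N\ge(1-c)^NP^N$ as measures, a valid test has power at most $\alpha(1-c)^{-N}$ at $P$. Taking the infimum over such $c$, power $1-\alpha$ requires
$$N\log\frac1{1-\rho}\ge\log\frac{1-\alpha}{\alpha}.$$
For $\rho\le1/2$ the left side is at most $\frac32N\rho$. For $\alpha\le1/4$ the right side is at least $\frac34\log(1/\alpha)$. $\square$

**Proof of Lemma 2.** Let $z=(z_1,\dots,z_i)$ attain $F_i$, and let $R$ draw $z_l$ for a uniform index $l\in[i]$. Put $c=1/N_0=\min\{\rho,1/(2m)\}>0$. By the definition of $\rho$ and continuity in $c$, we have $\delta^*((1-c)P+cR)\le\delta$.

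Among $m$ draws from this mixture, consider the event that exactly $i$ come from $R$ and that they use each index once. Its probability is
$$\binom mic^i(1-c)^{m-i}\frac{i!}{i^i}\ge\frac12\binom mi\Big(\frac ce\Big)^i.$$
Given this event, $h$ has mean $F_i$. Since $h\ge0$, we get $\frac12\binom mi(c/e)^iF_i\le\delta$. $\square$

**Proof of Proposition 2.** Lemma 2 and $\binom mi\ge(m/i)^i$ give $W\le2eN_0/m$, which yields the lower bound. For the upper bound, condition on the contaminating draws and use $\binom mi\le(em/i)^i$:
$$\delta^*((1-c)P+cR)\le\sum_{i=0}^m\binom mic^iF_i\le\frac\delta2+\delta\sum_{i\ge1}(emcW)^i.$$
This is at most $\delta$ when $emcW\le1/3$. Hence $1/\rho\le3emW$. $\square$

**The trimmed mean.** The responses retained at size $n$ are those retained at size $n-1$, together with one more. If fewer than $k$ points are planted, all retained responses lie in $\{0,1\}$. The predictions then differ by at most $1/(n-k+1)\le\epsilon$, so $F_i=0$ for $i<k$.

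Now plant $k$ copies of $y_*$. With probability at least $1-2k/m\ge1/2$, all of them land in the first $n-1$ positions. In that case $\hat f_{n-1}\ge y_*/n$, and
$$\hat f_{n-1}-\hat f_n=\frac{\hat f_{n-1}-Y_n}{n-k+1}\ge\frac{y_*/n-1}{n}>\epsilon.$$
So $F_k\ge1/2$ and $W\asymp\delta^{-1/k}$. For small $\delta$, Proposition 2 gives $1/\rho=N_0\asymp n\delta^{-1/k}$. Proposition 1 and Theorem 1, with $K=3$, give the stated order of $N^*$.

## C Proof of Theorem 2

In both parts we specify a permutation-invariant property of data sets of size $n$. The algorithm returns the constant $1+\epsilon$ on data sets of size $n$ with this property, and $0$ on all other data sets. Then $\delta^*(Q)$ is the probability of the property under $Q^n$.

### C.1 The logarithmic factors

Let $\mathcal X=\{0,\dots,J\}$ and $\mathcal Y=\{0,1\}$. Let $P$ put mass $j\lambda/n$ on $(x,0)$ for each $x\in[J]$, and its remaining mass on $(0,0)$. The property is that, for some $x\in[J]$, the data contain $(x,1)$ at least once and $(x,0)$ exactly $j$ times. Clearly $\delta^*(P)=0$.

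Write $q(u)=e^{-u}u^j/j!$ and set $\delta=\lambda q(j\lambda)$. Since $(\lambda/2)^j\le q(j\lambda)\le(e\lambda)^j$ and $\lambda\le1/8$, we have $\lambda^{3j}\le\delta\le\lambda^{j/2}$. All limits below are as $n\to\infty$.

*The radius.* Let $Q=(1-c)P+cR$ with $c\le\lambda/(4n)$. A union bound gives
$$\delta^*(Q)\le\sum_{x\in[J]}nQ(x,1)\,\mathbb P\{\mathrm{Bin}(n-1,Q(x,0))=j\}\le\frac\lambda4\,\mathbb P\Big\{\mathrm{Bin}\Big(n-1,\frac{(j+1/4)\lambda}{n}\Big)=j\Big\}.$$
Here we used that the binomial probability increases with its parameter up to $j/(n-1)$. The right side tends to $\frac\lambda4q((j+\frac14)\lambda)\le\frac14e^{1/4}\delta<\delta$. So $n\rho\ge\lambda/4$ for large $n$.

Conversely, contaminate $P$ with the point $(1,1)$ at level $2\lambda/n$. Then $\delta^*$ tends to $(1-e^{-2\lambda})q(j\lambda)>\delta$. So $n\rho\le2\lambda$ for large $n$.

*A family of unstable distributions.* Put
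$$A=\frac{\Lambda}{8\log^2\Lambda}\ge\frac15,\qquad v=\frac{2\log\Lambda}{j}\le1.$$
For $x\in[J]$, obtain $P_x$ from $P$ by moving mass $j\lambda v/n$ from $(0,0)$ to $(x,0)$. Let $Q_x$ be $P_x$ contaminated with the point $(x,1)$ at level $\lambda/(4An)$. Since $\log(1+v)-\lambda v\ge v/2$,
$$\delta^*(Q_x)\to\big(1-e^{-\lambda/(4A)}\big)\,q(j\lambda(1+v))\ge\frac{\delta}{8A}\,e^{jv/2}=\delta\log^2\Lambda>\delta.$$
Thus $\mathcal A$ is unstable under each $Q_x$ for large $n$.

*Indistinguishability.* Let $N\le An/\lambda$. Then $Q_x^N\ge\frac34P_x^N$. A valid test therefore returns $1$ with probability at most $4\alpha/3\le1/3$ under the mixture $\bar P=J^{-1}\sum_xP_x^N$.

We compare $\bar P$ with $P^N$ by the standard second-moment method (Ingster and Suslina, 2003). We have
$$\sum_{z:P(z)>0}\frac{P_x(z)P_{x'}(z)}{P(z)}=1+O(n^{-2})+\mathbf 1\{x=x'\}\frac{j\lambda v^2}{n}.$$
Since $Ajv^2=\frac12\log J$, it follows that, uniformly in $N\le An/\lambda$,
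$$\chi^2(\bar P\,\|\,P^N)\le\frac{e^{Ajv^2}-1}{J}+o(1)=\frac{\sqrt J-1}{J}+o(1)\le\frac14+o(1).$$
The total variation distance is then at most $1/4+o(1)$. So for large $n$, the power at $P$ is at most $7/12+o(1)<1-\alpha$. Hence $N^*>An/\lambda\ge A/(4\rho)$, which proves (i).

### C.2 The term $n$

This construction uses the limited independence of random polynomials (Joffe, 1974). Let $\mathcal X=\mathcal Y=\mathbb F$ be a prime field with $n^3\le|\mathbb F|\le2n^3$. Let $P$ be uniform on $\mathbb F^2$, and put $k=\lfloor n/2\rfloor$. The property is that the $n$ points have distinct features and lie on the graph of a polynomial of degree less than $k$.

Under contamination at any level $c\le1/4$, Hoeffding's inequality shows that at least $k+1$ training points come from $P$, except with probability $e^{-n/8}$. The first $k+1$ of these have distinct features and lie on such a graph with probability at most $1/|\mathbb F|$. So $\delta^*\le e^{-n/8}+n^{-3}\le\delta/2$ under every such contamination, for large $n$. This gives $\delta^*(P)\le\delta/2$ and $\rho\ge1/4$.

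For a polynomial $\varphi$ of degree less than $k$, let $Q_\varphi$ be uniform on its graph. Then $\delta^*(Q_\varphi)\ge1-1/n>\delta$ for large $n$. If $\varphi$ is uniformly random, its values at any $N\le k$ distinct features are independent and uniform. The mixture of the $Q_\varphi^N$ can therefore be coupled to agree with $P^N$ unless a feature repeats, which has probability at most $1/n$.

A valid test with $N\le k$ thus has power at most $\alpha+1/n<1-\alpha$ at $P$. Hence $N^*\ge k+1>n/2$, which proves (ii). $\square$
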